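\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\itm}[1]{(\textbf{\emph{#1}})}

\title{Iterated logarithms in the parametric RDT hierarchy\\ of the large margin \emph{symmetric} binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic's parametric random duality theory (RDT) assigns to the symmetric binary perceptron (SBP) with margin $\kappa$ one density $\alpha_c^{(r)}(\kappa)$ for each lifting level $r$. Their limit is conjectured to be the algorithmic threshold. We ask how many levels are needed to get near that limit. We define $\alpha_c^{(r)}$ as the infimum of the densities at which the level $r$ functional vanishes, over real nondecreasing $c$-sequences. With $\eps(\kappa)=\mP(|N(0,1)|>\kappa)$, we prove for every fixed $r\geq3$ that
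\[
\alpha_c^{(r)}(\kappa)=(1+o(1))\,\frac{\log\kappa}{\kappa^2\eps(\kappa)}\,\underbrace{\log\cdots\log}_{r-2}\,(\kappa^2),\qquad \kappa\to\infty .
\]
A version uniform in $r$ shows that $\log^*\kappa+O(1)$ levels are necessary and sufficient to come within a large constant factor of the limit. We also show that, for large $\kappa$, the limit has the correct algorithmic order. This follows from a criterion for Gaussian SBPs with arbitrary row-dependent margins in a compact subset of $(0,\infty)$. A linear time algorithm succeeds when an explicit load is below one absolute constant, and all overlap concentrated algorithms fail when it is above another. The load is a maximum over dyadic classes of margins, so constraints of different scales do not add up.
\end{abstract}

\noindent{\bf Index Terms: Symmetric binary perceptron; lifting levels; algorithmic thresholds.}

\section{Introduction}

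The symmetric binary perceptron asks for a sign vector that has a small inner product with each of $m=\alpha n$ Gaussian vectors in $\mR^n$. Its storage capacity is given by the first moment \cite{APZ,PX,ALS1}. Known efficient algorithms stop well short of the capacity, and this has made the model a standard test case for theories of statistical-computational gaps.

\subsection{Lifting levels vs algorithmic thresholds}

Stojnic \cite{Sto} evaluates the fully lifted RDT functional of \cite{StoFL} with its $c$-sequence released from the usual decreasing order. At margin $\kappa=1$, levels $r=2,\dots,7$ give the densities
\[
1.8159,\quad 1.6576,\quad 1.6218,\quad 1.6093,\quad 1.6041,\quad 1.6021 .
\]
The first is the capacity, and the limit is conjectured to be the algorithmic threshold. The third level already accounts for most of the drop. On this basis, and after a small $\kappa$ expansion, \cite{Sto} suggests that the third level may be a good approximation at every margin, and that in some regimes finitely many levels may be exact.

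Only a few levels can be evaluated numerically, so the usefulness of the method depends on the following question. \emph{What does one more lifting level gain, and how many levels does a given margin require?} We answer it for large margins.

\subsection{Prior work and the place of our results}

For small $\kappa$, the algorithm of Bansal and Spencer \cite{BS} reaches densities of order $\kappa^2$. The overlap gap property (OGP) is present at order $\kappa^2\log(1/\kappa)$ \cite{GKPX}, which is also the order given by local entropy \cite{BEKZ}. For large margins the closest work is by Li, Schramm and Zhou \cite{LSZ}. For the asymmetric perceptron with margin $-\kappa$, they give an algorithm at densities of order $1/(\kappa^2\eps(\kappa))$ and a multi-OGP at order $\log^2\kappa/(\kappa^2\eps(\kappa))$.

Huang, Sellke and Sun \cite{HSS} describe the power of Lipschitz algorithms for perceptrons by a stochastic control problem, building on the branching OGP of \cite{HS}. Zhang and Sun \cite{ZS} compute the corresponding threshold of the zero margin asymmetric model. These works concern the limiting threshold and do not estimate finite lifting levels. Stojnic \cite{StoU} compares the first levels numerically with union bounds for ultrametric OGPs. We know of no earlier rigorous asymptotics for the levels $r\ge3$.

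A companion paper announced in \cite{HSS} is to treat threshold asymptotics for the SBP. We have not seen it, and it may overlap with the equal margin cases of our Theorems \ref{thm:alg} and \ref{thm:hard}.

\subsubsection{Our contributions}

Set
\begin{equation}\label{eq:ell}
\alpha_*(\kappa)=\frac{\log\kappa}{\kappa^2\eps(\kappa)},\qquad \ell_0=\kappa^2,\qquad \ell_{k+1}=\max(1,\log\ell_k),\qquad \log^*\kappa=\min\{k:\ell_k=1\}.
\end{equation}

\itm{i} For nondecreasing $c$-sequences, and with the levels defined by the infimum \eqref{eq:def}, we show that $\alpha_c^{(r)}(\kappa)\asymp\ell_{r-2}\,\alpha_*(\kappa)$ uniformly in $r\geq3$ and large $\kappa$. The ratio of the two sides tends to $1$ whenever $\ell_{r-2}\to\infty$ (Theorem \ref{thm:main}). In particular,
\[
\alpha_c^{(3)}\sim\frac{2\log^2\kappa}{\kappa^2\eps(\kappa)},\qquad
\alpha_c^{(4)}\sim\frac{\log\kappa\,\log\log\kappa}{\kappa^2\eps(\kappa)},\qquad
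\alpha_c^{(5)}\sim\frac{\log\kappa\,\log\log\log\kappa}{\kappa^2\eps(\kappa)} .
\]
The third level has the order of the OGP bound of \cite{LSZ}. Every later level gains an unbounded factor. The main work is the lower bound, which must cover noninteger parameters and an unbounded number of levels.

\itm{ii} For the non-uniform SBP, formulated in \cite{Sto} but not analyzed there, we introduce a load $\cL$. For margins in any fixed compact subset of $(0,\infty)$, a linear time algorithm succeeds if $\cL\le1/C$ (Theorem \ref{thm:alg}). Overlap concentrated algorithms, which include Lipschitz ones, fail if $\cL\ge C$ (Theorem \ref{thm:hard}). The constant $C$ is absolute. For equal large margins, both bounds are within a constant factor of $\lim_r\alpha_c^{(r)}(\kappa)$.

\section{SBP -- formulation and lifted capacities}

\subsection{The feasibility problem}

Let $G\in\mR^{m\times n}$ have independent standard normal entries, and let $b_1,\dots,b_m>0$. A \emph{solution} is a vector
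\begin{equation}\label{eq:sbp}
x\in\{\pm n^{-1/2}\}^n\quad\text{with}\quad |(Gx)_a|\le b_a,\quad 1\le a\le m .
\end{equation}
The uniform model has $b_a=\kappa$ and $m/n\to\alpha$.

Throughout, $Z$ is standard normal, $\bar\Phi(z)=\mP(Z>z)$, and $\varphi_v$ is the $N(0,v)$ density. We write $P_vf(x)=\mE f(x+\sqrt vZ)$, and $B$ is a standard Brownian motion. The binary entropy in nats is $h$. The symbols $C,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. We often use $\mP(|Z|>z)\le e^{-z^2/2}$ for $z\geq0$. Log-concavity of $\bar\Phi$ gives, for $b>0$ and all real $y$,
\begin{equation}\label{eq:tail}
\mP(|Z|>b-y)\le\eps(b)e^{\lambda_by},\qquad \lambda_b=\varphi_1(b)/\bar\Phi(b)\in[b,b+1/b].
\end{equation}

\subsection{Capacity on the $r$-th level}

Write $d=r-2$ and call it the \emph{depth}. A triple of real sequences $(p,q,c)$ is \emph{admissible} if
\[
1=p_0\ge p_1\ge\dots\ge p_{d+1}=0,\qquad q_0=q_1\ge\dots\ge q_{d+1}=0,\qquad 1=c_0\le c_1\le\dots\le c_d .
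\]
Put $w_k=1/c_k$ and $s_k=c_k/c_{k-1}$. Starting from $F_0=\mathbf 1_{[-\kappa,\kappa]}$ and $H_0=2\cosh$, define
\[
F_{k+1}=(P_{p_k-p_{k+1}}F_k)^{s_{k+1}},\qquad H_{k+1}=(P_{q_k-q_{k+1}}H_k)^{s_{k+1}},\qquad 0\le k<d,
\]
and
\begin{equation}\label{eq:SE}
\cE=-w_d\log P_{p_d}F_d(0),\qquad
\cS=w_d\log P_{q_d}H_d(0)-\frac{q_1}2-\frac12\sum_{k=1}^dp_kq_k(c_k-c_{k-1}).
\end{equation}
Then $\cE>0$, and $\alpha\cE-\cS$ is the functional $\bar\psi_{rd}^{(r,s)}$ of \cite{Sto}. Our $p_k,q_k,c_k$ are denoted there by $\mathbf p_{k+1},\mathbf q^{(s)}_{k+1},\mathbf c^{(s)}_{k+2}$. All parameters reported there for $r\geq3$ have $\mathbf p_r=\mathbf q_r=0$ and increasing $c$, as we require.

In \cite{Sto} the level $r$ density is found by asking that $\alpha\cE-\cS$ vanish and be stationary. Equivalently, it is a critical value of $\cS/\cE$. To avoid choosing among critical points, we define
\begin{equation}\label{eq:def}
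\alpha_c^{(r)}(\kappa)=\inf\{\cS/\cE:\ (p,q,c)\text{ admissible of depth }r-2\}.
\end{equation}
Our lower bounds therefore hold at every admissible stationary point. Our upper bounds concern the infimum, and we do not prove that it is attained. Appending a level with $c_{d+1}=c_d$ changes nothing, so $\alpha_c^{(r)}$ is nonincreasing in $r$. We call its limit $\alpha_c^{(\infty)}$.

It is convenient to set
\begin{equation}\label{eq:rho}
\rho_k^2=w_k\Big(1+\sum_{j=1}^kp_j(c_j-c_{j-1})\Big),\quad\text{so that}\quad
\cS=w_d\log P_{q_d}H_d(0)-\frac12\sum_{k=1}^dc_k\rho_k^2(q_k-q_{k+1}).
\end{equation}
For admissible triples, $\rho_k^2$ is a weighted average of $p_0,\dots,p_k$. Hence $p_k\le\rho_k^2\le1$, and we take $\rho_k>0$.

The order of $c$ cannot be dropped from \eqref{eq:def}. Indeed, iterating $(2\cosh y)^s\le2^{s+1}\cosh(sy)$ gives $\cS\le O_c(1)+\frac12\sum_kc_k(1-\rho_k^2)(q_k-q_{k+1})$. If $c_k<c_{k-1}$ and $p_{k-1}=1>p_k$, then $\rho_k>1$ and $\cS$ is unbounded below.

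We call a triple \emph{integral} if all $s_k$ are integers. It then defines a tree in which each node of height $k\geq1$ has $s_k$ children. There are $c_d$ leaves. Let $k(u,v)$ be the height of the lowest common ancestor of leaves $u$ and $v$. Let $(X_v)$ be centered Gaussian with covariances $p_{k(u,v)}$, realized as a branching random walk whose values along each branch have the law of $(B_{p_d},\dots,B_{p_0})$. Conditioning level by level, and arguing in the same way for $q$, gives
\begin{equation}\label{eq:tree}
e^{-c_d\cE}=\mP(|X_v|\le\kappa\ \text{for all }v),\qquad
P_{q_d}H_d(0)=\sum_{\sigma\in\{\pm1\}^{c_d}}\exp\Big(\frac12\sum_{u,v}q_{k(u,v)}\sigma_u\sigma_v\Big).
\end{equation}

\section{Bounding the lifted functional -- general $r$}

In this section and the next we write $\eps=\eps(\kappa)$ and
\[
U_k=\kappa^2(1-p_k),\qquad u_k=\min(U_k,\log^2\kappa),\qquad N=\sum_{i=0}^{d-1}w_i(u_{i+1}-u_i).
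\]
The weighted length $N$ will bound $\cS$ from below and $\cE$ from above.

\subsection{The binary part}

The first lemma eliminates $q$. It does not need integrality.

\begin{lemma}\label{lem:S}
Let $D_k=w_{k-1}\sum_{i<k}c_i(p_i-p_{i+1})$. Every admissible triple of depth $d\geq1$ satisfies
\begin{equation}\label{eq:Slow}
\cS\ge w_d\log2+\sum_{k=1}^d(w_{k-1}-w_k)\,h(D_k/4).
\end{equation}
Consequently, for $\kappa$ larger than an absolute constant,
\begin{equation}\label{eq:Slow2}
\cS\ge\frac{w_d}2+\frac{\log\kappa}{5\kappa^2}N
\qquad\text{and}\qquad
\cS\ge\frac{\log\kappa-\log\log\kappa}{2\kappa^2}(1-w_1)u_1 .
\end{equation}
\end{lemma}

\begin{proof}
For $\theta\in[0,\frac12]$, the Gibbs variational principle gives $2\cosh y\ge e^{h(\theta)+(1-2\theta)|y|}$. Also $e^{a|y|}\cosh y\ge\cosh((1+a)y)$ for $a\ge0$. Hence, for every real $s\ge1$,
\begin{equation}\label{eq:cosh}
(2\cosh y)^s\ge e^{(s-1)h(\theta)}\,2\cosh\big((s-2\theta(s-1))y\big).
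\end{equation}
Summation by parts shows that $D_k=\rho_{k-1}^2-p_k$, and \eqref{eq:rho} gives $\rho_{k-1}^2-\rho_k^2=(1-1/s_k)D_k$. Therefore
\[
\theta_k=\frac{D_k}{2\rho_{k-1}(\rho_{k-1}+\rho_k)}\in\Big[\frac{D_k}4,\frac12\Big]
\quad\text{satisfies}\quad
c_k\rho_k=\big(s_k-2\theta_k(s_k-1)\big)c_{k-1}\rho_{k-1}.
\]
The operator $P_v$ multiplies $\cosh(\beta\,\cdot)$ by $e^{\beta^2v/2}$. Induction with \eqref{eq:cosh} then gives $H_k(x)\ge e^{c_ka_k}\,2\cosh(c_k\rho_kx)$, where $a_0=0$ and
\[
a_{k+1}=a_k+\tfrac12c_k\rho_k^2(q_k-q_{k+1})+(w_k-w_{k+1})h(\theta_{k+1}).
\]
Substitute this into \eqref{eq:rho}. All terms containing $q$ cancel, and \eqref{eq:Slow} follows.

Next, $D_k\ge D_k':=\kappa^{-2}w_{k-1}\sum_{i<k}c_i(u_{i+1}-u_i)$, and $D_k'\le\kappa^{-2}\log^2\kappa$. Since $h(x)\geq x\log(1/x)$,
\[
h(D_k/4)\ge\tfrac12D_k'(\log\kappa-\log\log\kappa).
\]
The term $k=1$ gives the second bound in \eqref{eq:Slow2}. For the first, use $w_{k-1}(w_{k-1}-w_k)\ge\frac12(w_{k-1}^2-w_k^2)$ to get
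\[
\kappa^2\sum_k(w_{k-1}-w_k)D_k'\ge\frac12\sum_{i<d}c_i(u_{i+1}-u_i)(w_i^2-w_d^2)\ge\frac12\big(N-w_d\log^2\kappa\big).
\]
For large $\kappa$, the negative term is absorbed by $w_d(\log2-\frac12)$.
\end{proof}

\subsection{The constraint part}

The next two lemmas use barrier arguments of the kind familiar from branching Brownian motion \cite{Bra}. The first says that sufficiently separated leaves violate a constraint one at a time.

\begin{lemma}\label{lem:Elow}
For an integral triple, any $\kappa>0$ and any $\eta\in(0,1)$, we have $\cE\ge(1-R_\eta)\eps$, where
\[
R_\eta=e^{-\eta U_1/2}+\sum_{k=1}^d\Big(e^{-\eta^2U_k/8}+c_ke^{-(1-\eta)^2U_k/2}\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tree}, $c_d\cE\ge\mP(\max_v|X_v|>\kappa)$. So $\cE$ is at least the probability that a given leaf is the only one outside $[-\kappa,\kappa]$. Let $(B_{p_k})$ be the values along its branch.

By \eqref{eq:tail}, the event $\kappa<|B_1|\le\kappa+\eta U_1/(2\kappa)$ has probability at least $(1-e^{-\eta U_1/2})\eps$. Given such a $B_1$, the variable $B_{p_k}$ is Gaussian with variance at most $U_k/\kappa^2$. Its mean $p_kB_1$ has modulus at most $\kappa-(1-\eta/2)U_k/\kappa$. Thus
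\[
|B_{p_k}|\le\kappa-(1-\eta)U_k/\kappa
\]
except with conditional probability $e^{-\eta^2U_k/8}$. At most $c_k$ leaves branch off at height $k$. Given the branch, each has law $N(B_{p_k},U_k/\kappa^2)$. When the last display holds, each lies outside $[-\kappa,\kappa]$ with probability at most $e^{-(1-\eta)^2U_k/2}$. A union bound completes the proof.
\end{proof}

For the opposite direction, Jensen's inequality gives $\mE F_{k+1}(B_{p_{k+1}})\ge(\mE F_k(B_{p_k}))^{s_{k+1}}$. Hence
\begin{equation}\label{eq:jensen}
e^{-c_j\cE}\ge\mE F_j(B_{p_j})\quad(0\le j\le d),\qquad\text{and in particular}\qquad\cE\le-\log(1-\eps).
\end{equation}

\begin{lemma}\label{lem:Eup}
Let $\kappa$ be larger than an absolute constant and let the triple be admissible. If $U_k\le\log^2\kappa$, $1<\bar c\le c_k$ and $A\ge1$, then
\[
1-e^{-\bar c\,\cE}\le C_1\eps\Big(e^{u_k/2+2A(\sqrt{u_k}+1)}+e^{-A^2/2}\,\bar c\,N\Big).
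\]
\end{lemma}

\begin{proof}
Let $j\le k$ be the first index with $c_j\ge\bar c$. Put $p=p_j$ and $u=U_j=u_j\le u_k$. Define
\[
\bar F=(P_{p_{j-1}-p}F_{j-1})^{\bar c/c_{j-1}} .
\]
Since $F_j=\bar F^{c_j/\bar c}$, \eqref{eq:jensen} and Jensen's inequality give $e^{-\bar c\,\cE}\ge\mE\bar F(B_p)$.

\emph{Reduction to a hitting time.} Let $f_i=w_i(1-F_i)\le w_i$. The inequality $1-x^s\le s(1-x)$, valid for $s\geq1$ and $x\in[0,1]$, gives
\[
f_{i+1}\le P_{p_i-p_{i+1}}f_i,\qquad 1-\bar F\le\bar c\,P_{p_{j-1}-p}f_{j-1}.
\]
So $f_i(B_{p_i})$, taken in the order $i=j-1,\dots,0$, is a submartingale. Suppose $|B_p|<\kappa$, and let $\mathsf T$ be the first time after $p$ at which $|B|=\kappa$. Stop the submartingale as soon as $p_i\ge\mathsf T$. Its value is then at most $w_i$. If $\mathsf T>1$, its final value is $f_0(B_1)=0$. For any $y>0$ we obtain
\begin{equation}\label{eq:stop}
1-e^{-\bar c\,\cE}\le\mP\Big(|B_p|>\kappa-\frac y\kappa\Big)+\bar c\sum_{i<j}w_i\,\mP\Big(|B_p|\le\kappa-\frac y\kappa,\ p_{i+1}<\mathsf T\le p_i\Big).
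\end{equation}

\emph{The two probabilities.} Put $\lambda=1/p$ and $y=\lambda u+A(\sqrt u+1)$. For large $\kappa$ we have $\lambda\le2$ and $\lambda^2u\le u+1$. Since $\lambda\kappa^2\ge\kappa^2+u$ and $\eps\asymp e^{-\kappa^2/2}/\kappa$, the density of $\xi=\kappa(\kappa-B_p)$ is at most $C\eps e^{-u/2+\lambda\xi}$. By symmetry, the first term of \eqref{eq:stop} is at most
\[
C\eps e^{-u/2+\lambda y}\le C\eps e^{u/2+2A(\sqrt u+1)} .
\]
The time a Brownian motion takes to reach a level at distance $\xi$ has density $(\xi/v)\varphi_v(\xi)$ at $v$. So, on the event $|B_p|\le\kappa-y/\kappa$, the density of $\kappa^2(\mathsf T-p)$ at $v\in(0,u]$ is at most
\[
C\eps e^{-u/2}\int_y^\infty\frac\xi v\varphi_v(\xi)e^{\lambda\xi}\,d\xi
=C\eps e^{(\lambda^2v-u)/2}\Big[\varphi_v(y-\lambda v)+\lambda\bar\Phi\Big(\frac{y-\lambda v}{\sqrt v}\Big)\Big].
\]
Here $(y-\lambda v)/\sqrt v\ge A+v^{-1/2}$ and $v^{-1/2}e^{-1/(2v)}\le1$, so this density is at most $C\eps e^{-A^2/2}$. The $i$-th interval in \eqref{eq:stop} has length $u_{i+1}-u_i$ in the variable $v$. The sum over $i$ is therefore at most $C\eps e^{-A^2/2}N$.
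\end{proof}

\section{Evaluating the levels -- large $\kappa$ regime}

Several statements below assume $\ell_d\ge L$ for a large $L$. This forces $\kappa^2\geq e^L$ and $\ell_{k+1}=\log\ell_k$ for $k<d$. In their proofs, $o(1)$ refers to $L\to\infty$ with $\eta$ fixed, uniformly in $d$, $\kappa$ and the triple.

\subsection{Upper bound -- a tower $c$-sequence}

Lemma \ref{lem:Elow} asks for $U_k\approx2\log c_k$, and level $k$ adds to $\cS$ a term proportional to $U_k/c_{k-1}$. So $c_k$ can be almost exponential in $c_{k-1}$ at little cost. The top of the tower should reach $\kappa^2$, to make the term $w_d\log2$ negligible. What remains is the cost $\log c_1$ of the bottom level.

\begin{proposition}\label{prop:up}
For every $\eta\in(0,\frac14)$ there is $L$ with the following property. If $d\ge1$ and $\ell_d\ge L$, some integral triple of depth $d$ has
\[
U_1\ge e^2,\qquad R_\eta\le\eta,\qquad \cS\le\Big(\frac{1+\eta}{1-\eta}\Big)^3\ell_d\,\frac{\log\kappa}{\kappa^2}.
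\]
\end{proposition}

\begin{proof}
For $1\le k\le d$, let $c_k$ be the least power of two that is at least $\ell_{d-k}^{1+\eta}$. Set
\[
U_k=\frac{2(1+\eta)}{(1-\eta)^2}\log c_k,\qquad q_k-q_{k+1}=\frac J{c_{k-1}c_k},\qquad J=\frac{\log\kappa}{1-\eta}.
\]
Then $\min_ks_k\to\infty$ as $L\to\infty$, and $U_d=O(\log\kappa)$. So the triple is admissible and integral, and $U_1\geq e^2$. For each fixed $a>0$ we have $\sum_{k\geq1}c_k^{-a}=o(1)$, whence $R_\eta=o(1)$.

Write $s=s_k$ and $f(x)=(2\cosh(c_{k-1}x))^s$. Expanding the power and pairing the terms $i$ and $s-i$ gives
\[
P_{q_k-q_{k+1}}f(x)\le e^{sJ/2}\,2\cosh(c_kx)\sum_{i\le s/2}\binom si e^{-2Ji(1-i/s)} .
\]
The terms with $i\le\eta s$ add up to at most $(1+\kappa^{-2})^s$. The others add up to at most $(2\kappa^{-\eta})^s\le\kappa^{-2}$. So the sum is at most $e^{2s/\kappa^2}$. By induction on $k$,
\[
P_{q_k-q_{k+1}}H_k(x)\le\exp\Big(c_k\Big(\frac J2+\frac2{\kappa^2}\Big)\sum_{i<k}w_i\Big)\,2\cosh(c_kx).
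\]
Insert this into \eqref{eq:rho}. Using $\rho_k^2\ge p_k$, $c_d\ge\kappa^2$ and $\sum_iw_i\le2$, we get
\[
\kappa^2\cS\le5+\frac J2\sum_{k=1}^dw_{k-1}U_k .
\]
Finally, $\log c_k\le(1+\eta)\ell_{d-k+1}+1$ for $k\geq1$, while $w_{k-1}\le\ell_{d-k+1}^{-1-\eta}$ for $k\ge2$. Therefore
\[
\sum_{k=1}^dw_{k-1}\log c_k\le(1+\eta)\ell_d+1+o(1),
\]
which gives the bound on $\cS$.
\end{proof}

\subsection{Lower bound -- no sequence beats the tower}

\begin{proposition}\label{prop:low}
\itm{i} For $\kappa$ larger than an absolute constant, every admissible triple of any depth $d\geq1$ has $\cS/\cE\ge\alpha_*(\kappa)/C$.

\itm{ii} For every $\eta\in(0,1)$ there is $L$ such that, if $d\geq1$ and $\ell_d\ge L$, every admissible triple of depth $d$ has $\cS/\cE\ge(1-\eta)\ell_d\,\alpha_*(\kappa)$.
\end{proposition}

\begin{proof}
Suppose that $\cS/\cE\le V\alpha_*(\kappa)$, where $0<V\le2\log\kappa$. Put $\tau=\cE/\eps$ and $z_k=\min(c_k\tau,\kappa^2)$. By \eqref{eq:jensen}, $\tau\le1+\eps\le2$. Since $\cS\le V\tau\kappa^{-2}\log\kappa$, the first bound in \eqref{eq:Slow2} gives
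\begin{equation}\label{eq:budget}
N\le5V\tau,\qquad z_d\ge\frac{\kappa^2}{4\log^2\kappa}.
\end{equation}
Take $A=\sqrt{2\log(2+V)}+C$, with $C$ so large that $5C_1Ve^{-A^2/2}\le\frac14$. We claim that
\begin{equation}\label{eq:z}
z_k\le C_2\exp\big(u_k/2+2A(\sqrt{u_k}+1)\big),\qquad0\le k\le d .
\end{equation}
This is trivial if $u_k=\log^2\kappa$ or $z_k\le\tau$. Otherwise apply Lemma \ref{lem:Eup} with $\bar c=z_k/\tau$. Since $\bar c\,\cE=z_k\eps\le1$, its left side is at least $z_k\eps/2$. By \eqref{eq:budget}, the term containing $N$ is at most $z_k\eps/4$. This proves \eqref{eq:z}.

\itm{i} We may assume $V\le1$, so that $A\le C$. By \eqref{eq:z}, whenever $u_k\le1$ we have $z_k\le C_3$, and hence $c_k\tau\le C_3$. Then \eqref{eq:budget} forces $u_d>1$. It follows that
\[
5V\ge\frac N\tau\ge\sum_{k:\,u_k\le1}\frac{u_{k+1}-u_k}{c_k\tau}\ge\frac1{C_3}.
\]

\itm{ii} Take $V=(1-\eta)\ell_d$. We derive a contradiction. Let $\Gamma_k=16V\max(1,u_k,z_k)$. By \eqref{eq:z} and $A^2=O(\log V)$,
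\begin{equation}\label{eq:Gam}
\log\Gamma_k\le\frac{u_k}2+2A\sqrt{u_k}+O(\log V)\le u_k+O(\log V).
\end{equation}
We also have $u_{k+1}\le u_k+5Vz_k$. This follows from \eqref{eq:budget} if $z_k=c_k\tau$, and from $u_{k+1}\le\log^2\kappa$ if $z_k=\kappa^2$. Hence $u_{k+1}\le\frac38\Gamma_k$. Since $\Gamma_k\ge16V$, \eqref{eq:Gam} gives, for large $L$,
\begin{equation}\label{eq:step}
2\log\Gamma_{k+1}\le\Gamma_k,\qquad 0\le k<d .
\end{equation}

By \eqref{eq:budget}, $\log\Gamma_d\ge(1-o(1))\ell_1$. If $d\ge2$, then \eqref{eq:step} gives $\Gamma_{d-1}\ge\ell_1$, then $\Gamma_{d-2}\ge\ell_2$, and so on down to $\Gamma_1\ge\ell_{d-1}$. So for every $d\geq1$,
\begin{equation}\label{eq:top}
\log\Gamma_1\ge(1-o(1))\ell_d .
\end{equation}

It remains to bound $\Gamma_1$ from above. If $c_1<V$, then $z_1\le2V$ and $u_1\le N\le10V$, so $\log\Gamma_1=O(\log V)$. If $c_1\ge V$, the second bound in \eqref{eq:Slow2} gives $u_1\le(2+o(1))V$. The first inequality in \eqref{eq:Gam} then gives $\log\Gamma_1\le(1+o(1))V$. Both cases contradict \eqref{eq:top} when $L$ is large.
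\end{proof}

\subsection{General $r$-th level}

\begin{theorem}\label{thm:main}
Let $\alpha_c^{(r)}$ be defined by \eqref{eq:def}, and let $\alpha_*$ and $\ell_k$ be as in \eqref{eq:ell}.

\itm{i} For every $\eta\in(0,1)$ there is $L$ such that, whenever $r\ge3$ and $\ell_{r-2}\ge L$,
\[
(1-\eta)\,\ell_{r-2}\,\alpha_*(\kappa)\le\alpha_c^{(r)}(\kappa)\le(1+\eta)\,\ell_{r-2}\,\alpha_*(\kappa).
\]

\itm{ii} There are absolute constants $\kappa_0$ and $C$ such that, for all $\kappa\ge\kappa_0$ and all $r\ge3$,
\[
C^{-1}\ell_{r-2}\,\alpha_*(\kappa)\le\alpha_c^{(r)}(\kappa)\le C\,\ell_{r-2}\,\alpha_*(\kappa).
\]
In particular, $\alpha_c^{(\infty)}(\kappa)\asymp\alpha_*(\kappa)$.
\end{theorem}

\begin{proof}
Part \itm{i} follows from Lemma \ref{lem:Elow} and Propositions \ref{prop:up} and \ref{prop:low}, after renaming $\eta$. For \itm{ii}, take the $L>1$ that \itm{i} provides for $\eta=\frac12$, and choose $\kappa_0$ large enough that $\ell_1\ge L$. Only the case $1\le\ell_{r-2}<L$ remains. The lower bound is the first part of Proposition \ref{prop:low}. For the upper bound, let $d$ be the last index with $\ell_d\ge L$. Then $d<r-2$ and $\ell_d<e^L$, so $\alpha_c^{(r)}\le\alpha_c^{(d+2)}\le2e^L\alpha_*$.
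\end{proof}

\section{Computational aspects -- arbitrary margins}

We return to \eqref{eq:sbp} with general margins. Say that row $a$ is in \emph{class} $j\geq0$ if $2^j\le\max(b_a,1/b_a)<2^{j+1}$. Define the \emph{load}
\begin{equation}\label{eq:load}
\cL=\max_{j\ge0}\ \frac{4^j}{(j+1)\,n}\sum_{a\text{ in class }j}\eps(b_a).
\end{equation}
In this section $n\to\infty$, and the margins are deterministic and lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda$. The constant $C$ in the two theorems does not depend on $\Lambda$.

\subsection{A sparse flipping algorithm}

The algorithm starts from the all-plus vector and corrects it in rounds, using fresh columns in each round. The multiscale design goes back to Kim and Roche \cite{KR}; see also \cite{ALS2}. Flipping only the best column of a large group gains a logarithmic factor. This is similar in spirit to Coja-Oghlan's algorithm for random $k$-SAT \cite{CO}.

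\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. If the margins lie in a fixed interval $[1/\Lambda,\Lambda]$ and $\cL\le1/C$, a randomized algorithm finds a solution with probability $1-o(1)$, using $O(mn)$ real arithmetic operations.
\end{theorem}

\begin{proof}
The hypotheses imply $m=O_\Lambda(n)$. Append an independent Gaussian row to $G$, and let $g_i\in\mR^{m+1}$ be the resulting columns.

\emph{Groups.} Let $T=\lceil(\log n)^{2/3}\rceil$. For each round $t=0,\dots,T$, reserve $k_t=\lfloor n4^{-t-1}\rfloor$ groups of $K_t=2^{t+1}$ columns. All groups can be taken disjoint, since $\sum_tk_tK_t\le n$. The output $x$ will be negative at exactly one index $i^*$ in each group, and positive elsewhere.

A group of size $K$ with mean $\bar g$ contributes $(K-2)\bar g-2(g_{i^*}-\bar g)$ to $\sqrt n\,Gx$. Hence
\[
Gx=W-\sum_{t=0}^T\Delta_t,\qquad\Delta_t=\frac2{\sqrt n}\sum_{\text{groups of round }t}(g_{i^*}-\bar g).
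\]
The vector $W$ depends only on the group means and the unused columns, so it is independent of all residuals $g_i-\bar g$. Its entries are independent centered Gaussians of variance $1-\sum_t\sigma_t^2$, where $\sigma_t^2=4k_t(1-1/K_t)/n\le4^{-t}$. Set
\begin{equation}\label{eq:mu}
\mu_t=\frac{2k_t}{\sqrt n}\,\mE\max_{i\le K_t}Z_i,\qquad\text{so that}\qquad\mu_t^2\ge n(t+1)16^{-t}/C=n^{1-o(1)},
\end{equation}
with the $Z_i$ independent standard normals.

\emph{Clipping levels.} For a row of class $j$ with margin $b$, put $t_0=j+3$. For $t<t_0$, let $\beta_t=0$ if $b\le1$, and $\beta_t=\infty$ if $b>1$. For $t\ge t_0$, let
\[
\beta_t=b-(t-t_0+2)2^{1-t}\ge0,\qquad\text{so that}\qquad\beta_{t+1}-\beta_t=(t-t_0+1)2^{-t}.
\]

\emph{The rounds.} The algorithm keeps a state $Y_t\in\mR^m$, starting with the first $m$ entries of $W$. Round $t$ has three steps.
\begin{enumerate}
\item Clip each entry of $Y_t$ to its interval $[-\beta_t,\beta_t]$, and let $v_t$ be $Y_t$ minus the clipped vector. If $\|v_t\|_2>\mu_t$, abort. Otherwise extend $v_t/\mu_t$ to a unit vector $\nu_t\in\mR^{m+1}$.
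\item In each group of round $t$, choose $i^*$ to maximize $\langle\nu_t,g_i\rangle$. Write $\Delta_t=(\mu_t+\xi_t)\nu_t+\Delta_t^\perp$ with $\Delta_t^\perp\perp\nu_t$.
\item Draw an independent $\zeta_t\sim N(0,1)$ and put $\mathbf Z_t=\zeta_t\nu_t-\Delta_t^\perp/\sigma_t$. On the first $m$ entries, set $Y_{t+1}=Y_t-v_t+\sigma_t\mathbf Z_t$.
\end{enumerate}
Each column is used $O(1)$ times, which gives the running time.

Condition on $W$ and the earlier rounds. The choice of $i^*$ depends only on the components of the residuals along $\nu_t$. Thus $\Delta_t^\perp\sim N(0,\sigma_t^2(I-\nu_t\nu_t^{T}))$, and $\mathbf Z_t$ is a standard Gaussian vector independent of the past. Also $\mE\xi_t=0$, and the Gaussian Poincar\'e inequality gives $\mE\xi_t^2\le4k_t/n\le1$. For the analysis, continue $Y_t$ after an abort with fresh Gaussian vectors $\mathbf Z_t$. The entries of $(Y_t)$ are then independent processes.

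\emph{The excess in one row.} Fix a row and drop its index from $Y_t$, $v_t$ and $\mathbf Z_t$. We claim that
\begin{equation}\label{eq:v}
\mE v_t^2\le C\eps(b)\,4^{-t}e^{-(t-t_0)_+^2/4}.
\end{equation}
For $t>t_0$, the previous clipping gives
\begin{equation}\label{eq:v2}
|v_t|\le2^{1-t}\big(|\mathbf Z_{t-1}|-(t-t_0)\big)_+ .
\end{equation}
Suppose $b\le1$. Then $\eps(b)\ge\eps(1)$, $\mE v_0^2\le1$, and $|v_t|\le2^{1-t}|\mathbf Z_{t-1}|$ for $1\le t\le t_0$. Together with \eqref{eq:v2}, this gives \eqref{eq:v}.

Suppose $b>1$. Then $v_t=0$ for $t<t_0$, and $Y_{t_0}$ is a centered Gaussian of variance at most $1$. Moreover $\frac18\le b2^{-t_0}<\frac14$, so $\beta_t\ge b-1/b$ for $t\geq t_0$. By \eqref{eq:tail}, $\mP(|v_{t_0}|>y)\le\eps(b)e^{2-by}$ for $y\geq0$, which gives \eqref{eq:v} at $t=t_0$.

For $t>t_0$, let $Q=\sum_{s\ge t_0}2^{-s}|\mathbf Z_s|$. It is independent of $Y_{t_0}$, and $\mE e^{4bQ}\le C$. The event $v_t\neq0$ requires $|Y_{t_0}|>b-1/b-Q$. Given $(\mathbf Z_s)_{s\geq t_0}$, this has probability at most $\eps(b)e^{2+2bQ}$ by \eqref{eq:tail}. Now \eqref{eq:v2} and the Cauchy--Schwarz inequality give \eqref{eq:v}.

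\emph{No abort.} Summing \eqref{eq:v} over the rows and using \eqref{eq:load},
\[
\mE\|v_t\|_2^2\le C\cL\,n4^{-t}\sum_{j\ge0}(j+1)4^{-j}e^{-(t-j-3)_+^2/4}\le C\cL\,n(t+1)16^{-t}.
\]
By \eqref{eq:mu}, this is at most $\mu_t^2/2$ once $\cL$ is below an absolute constant. Entrywise, $|v_t|\le|W|+\sum_s2^{-s}|\mathbf Z_s|$. By independence of the rows, $\operatorname{Var}\|v_t\|_2^2=O(m)$. Chebyshev's inequality bounds the probability of any abort by $n^{-1+o(1)}$.

\emph{Feasibility.} If there is no abort, the definitions give, on the first $m$ entries,
\[
Gx=Y_{T+1}-\sum_{t=0}^T(\xi_t+\sigma_t\zeta_t)\,v_t/\mu_t .
\]
With probability $1-o(1)$, all entries of $W$ and of the $\mathbf Z_t$ are $O(\sqrt{\log n})$, and so are those of the $v_t$. Since $\mE|\xi_t+\sigma_t\zeta_t|\le2$, the sum has sup norm at most $n^{-1/2+o(1)}$ with probability $1-o(1)$. On the other hand, $\sqrt{\log n}=o(T)$, so every row has
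\[
|Y_{T+1}|\le\beta_T+2^{-T}|\mathbf Z_T|\le b-2^{-T}.
\]
As $2^{-T}=n^{-o(1)}$, the vector $x$ is a solution.
\end{proof}

\subsection{A matching barrier}

Let $\cA=\cA_n$ be a measurable map from $\mR^{m\times n}$ to the unit ball of $\mR^n$; any random seed is held fixed. For standard Gaussian matrices $G,G'$ with entrywise correlation $t\in[0,1]$, put $\chi(t)=\mE\langle\cA(G),\cA(G')\rangle$. Following Huang and Sellke \cite{HS}, call $\cA$ \emph{overlap concentrated} if, for every $\gamma>0$,
\[
\sup_{t\in[0,1]}\mP\big(|\langle\cA(G),\cA(G')\rangle-\chi(t)|>\gamma\big)\to0 .
\]
By Gaussian concentration, this holds whenever $\sqrt n\,\cA$ is $O(1)$-Lipschitz in the Frobenius norm. The next proof applies the branching OGP scheme of \cite{HS} to the tower of Proposition \ref{prop:up}.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$, and for each $\Lambda$ a number $\gamma>0$, with the following property. If the margins lie in $[1/\Lambda,\Lambda]$, $\cL\ge C$, and $\cA$ is overlap concentrated, then the probability that $\cA(G)$ is within Euclidean distance $\gamma$ of a solution tends to $0$.
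\end{theorem}

\begin{proof}
Suppose this probability stays above some $\delta>0$ along a subsequence. There are finitely many classes, so we may assume that a fixed $j$ attains the maximum in \eqref{eq:load}, and it is enough to find $\gamma$ depending on $j$. Put $\kappa=2^j$, and take $L>1$ from Proposition \ref{prop:up} with $\eta=\frac15$.

If $\ell_1<L$, then $j$ is bounded by an absolute constant. The expected number of solutions is at most $2^n\exp(-\sum_a\eps(b_a))$, which tends to $0$ when $\cL$ is large. So assume $\ell_1\geq L$, and let $d$ be the last index with $\ell_d\ge L$. Since $\ell_d<e^L$, Proposition \ref{prop:up} gives an integral triple with
\[
U_1\ge e^2,\qquad R_\eta\le\tfrac15,\qquad\cS\le C_4(j+1)4^{-j}.
\]

\emph{The algorithm produces a tree of solutions.} By the Hermite expansion, $\chi$ is continuous and nondecreasing. Concentration at $t=1$ gives $\chi(1)\ge1-3\gamma>p_1$ for small $\gamma$ and large $n$. For $1\le k\le d$, let $t_k$ be the least $t$ with $\chi(t)\ge p_k$. Then $\chi(t_k)=p_k$ unless $t_k=0$. Put $t_0=1$.

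Use a branching random walk to attach standard Gaussian matrices $G_v$ to the leaves, with entrywise correlations $t_{k(u,v)}$. Jensen's inequality, applied at each level, shows that $\cA$ succeeds on all of them with probability at least $\delta^{c_d}$. So, with probability at least $\delta^{c_d}-o(1)$, there are solutions $x_v$ of the instances $G_v$ with
\begin{equation}\label{eq:ov}
|\langle x_u,x_v\rangle-\chi(t_{k(u,v)})|\le3\gamma\qquad(u\ne v).
\end{equation}

\emph{No such tree exists.} A tuple of vectors in $\{\pm n^{-1/2}\}^n$ satisfying \eqref{eq:ov} has $\langle x_u,x_v\rangle\ge p_{k(u,v)}-3\gamma$. Each leaf $u$ has $c_k-c_{k-1}$ leaves $v$ with $k(u,v)=k\geq1$. Since $q_k\ge0$, the $n$-th power of the second identity in \eqref{eq:tree} bounds the number of such tuples by
\[
\exp\big(nc_d(\cS+\tfrac32\gamma c_dq_1)\big).
\]

Fix one tuple and a row $a$ of class $j$, with margin $b$. The vector $((G_vx_v)_a)_v$ is centered Gaussian. Its covariance is entrywise within $3\gamma$ of the tree covariance $\Sigma$ given by $p'_k=t_kp_k\le p_k$. We claim that
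\[
\mP\big(N(0,\Sigma)\in[-b,b]^{c_d}\big)\le e^{-c_d\eps(b)/2}.
\]
If $b\ge\kappa$, this follows from \eqref{eq:tree} and Lemma \ref{lem:Elow} at margin $b$, because $b^2(1-p_k')\ge U_k$. If $b\le1/\kappa$, condition on the values at height $1$. Each leaf then lies in $[-b,b]$ independently, with probability at most $b/\sqrt{1-p_1}\le U_1^{-1/2}\le1/e$. This proves the claim.

The matrices $\Sigma\succeq(1-p_1)I$ and the margins of class $j$ lie in compact sets. By uniform continuity, for small $\gamma$ the true probability is at most $e^{-c_d\eps(b)/4}$. The rows are independent, so the expected number of tuples of solutions satisfying \eqref{eq:ov} is at most
\[
\exp\Big(nc_d\Big[\big(C_4-\cL/4\big)(j+1)4^{-j}+\tfrac32\gamma c_dq_1\Big]\Big).
\]
For $\cL\ge8C_4$ and small $\gamma$ this tends to $0$, a contradiction.
\end{proof}

\section{Algorithmic implications}

For equal margins $\kappa\ge2$, the load satisfies $\cL\asymp\alpha/\alpha_*(\kappa)$. The three theorems then combine as follows.

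\begin{corollary}
There are absolute constants $\kappa_0$ and $C$ such that the following hold for the uniform SBP with $\kappa\ge\kappa_0$, with the levels defined by \eqref{eq:def}.

\itm{i} A polynomial time algorithm succeeds with high probability if $\alpha\le\alpha_c^{(\infty)}(\kappa)/C$.

\itm{ii} For every $r\ge3$, overlap concentrated algorithms fail if $\alpha\ge C\alpha_c^{(r)}(\kappa)/\ell_{r-2}$. They also fail if $\alpha\ge C\alpha_c^{(\infty)}(\kappa)$.

\itm{iii} For each fixed $M\ge C$, the least $r\geq3$ with $\alpha_c^{(r)}(\kappa)\le M\alpha_c^{(\infty)}(\kappa)$ is $\log^*\kappa+O_M(1)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\alpha_c^{(r)}/\ell_{r-2}\asymp\alpha_c^{(\infty)}\asymp\alpha_*$. Theorems \ref{thm:alg} and \ref{thm:hard} then give \itm{i} and \itm{ii}. The inequality in \itm{iii} holds when $\ell_{r-2}=1$, and it implies $\ell_{r-2}=O(M)$.
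\end{proof}

At large margin, then, the conjecture of \cite{Sto} holds up to a constant factor, provided hardness is restricted to overlap concentrated algorithms. No fixed level shares this property: level $r$ overestimates the limit by a factor of order $\ell_{r-2}$. Small margins behave differently. There $\cL\asymp\alpha/(\kappa^2\log(1/\kappa))$, so the order found in \cite{Sto} on the third level is already the right one.

The form of \eqref{eq:load} also separates search from storage. In the first moment bound on the capacity, the costs of all rows add. For algorithms, any fixed number of classes, each of load $1/C$, can be satisfied together. Yet multiplying the number of rows in just one of them by $C^2$ defeats every overlap concentrated algorithm. The reason is visible in \eqref{eq:v}: class $j$ uses a substantial part of the budget $\mu_t^2$ only in rounds $t=j+O(1)$.

\section{Conclusion}

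For nondecreasing $c$-sequences and large margin, each lifting level replaces the excess factor in the predicted SBP threshold by its logarithm. After about $\log^*\kappa$ levels the hierarchy reaches the order $\log\kappa/(\kappa^2\eps(\kappa))$. A linear time algorithm attains this order, and overlap concentrated algorithms cannot exceed it. With $k=\kappa^2$, it is the analogue of the density $2^k\log k/k$ in random $k$-SAT \cite{CO,BH}.

Several questions remain open here: \itm{i} whether the infimum \eqref{eq:def} is attained, and whether there are relevant stationary points with non-monotone $c$; \itm{ii} whether $\alpha_c^{(\infty)}/\alpha_*$ converges, and to what; \itm{iii} whether the algorithm of Theorem \ref{thm:alg} is itself overlap concentrated; and \itm{iv} how fast the levels converge at a fixed margin such as $\kappa=1$.

\begin{thebibliography}{99}
\bibitem{ALS1} E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021.
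\bibitem{ALS2} E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. STOC 2022.
\bibitem{APZ} B. Aubin, W. Perkins, L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52, 2019.
\bibitem{BS} N. Bansal, J. Spencer. On-line balancing of random inputs. \emph{Random Structures Algorithms} 57, 2020.
\bibitem{BEKZ} D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborov\'a. On the atypical solutions of the symmetric binary perceptron. arXiv:2310.02850.
\bibitem{Bra} M. Bramson. Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.} 31, 1978.
\bibitem{BH} G. Bresler, B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021.
\bibitem{CO} A. Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{GKPX} D. Gamarnik, E. K{\i}z{\i}lda\u{g}, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. FOCS 2022.
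\bibitem{HS} B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.} 78, 2025.
\bibitem{HSS} B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{KR} J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56, 1998.
\bibitem{LSZ} S. Li, T. Schramm, K. Zhou. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
\bibitem{PX} W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.
\bibitem{StoFL} M. Stojnic. Fully lifted random duality theory. arXiv preprint, 2023.
\bibitem{Sto} M. Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628.
\bibitem{StoU} M. Stojnic. Ultrametric OGP -- parametric RDT symmetric binary perceptron connection. arXiv:2604.19712.
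\bibitem{ZS} D. Zhang, H. Sun. The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.
\end{thebibliography}

\end{document}
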